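# Limits of transferring local computations to Dempster–Shafer theory of evidence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief function, Composition operator, Conditional independence, Valuation algebra, Undecidability

## Abstract

Local computations in probability theory rest on two facts. Potentials can be multiplied, marginalised and divided, and two distributions that agree on their common variables have a conditionally independent extension. Belief functions with Dempster's rule have the first property but, by an example of Studený, not the second. The operator of composition restores the second.

We prove that no combination rule has both. In every valuation algebra that contains all basic assignments on binary variables, marginalises them as usual, and allows marginals to be cancelled, some consistent pair has no conditionally independent extension. The example behind the proof also refutes, for belief functions, an identity of probabilistic composition. We then ask which such identities survive when the composed assignments are not in conflict. On binary variables, consider a family of focal elements that contains singletons and equality and is closed under renaming, projections and nonempty joins. All the identities survive on it if and only if it does not contain logical implication. On arbitrary finite frames, it is undecidable whether a given identity survives.

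## 1. Introduction

The method of Lauritzen and Spiegelhalter [15] represents a distribution by the product of its clique marginals divided by the product of its separator marginals. The algebra it needs consists of the axioms of Shenoy and Shafer [20] together with division [13,14,19]. Probability theory also guarantees that any consistent choice of clique marginals of a decomposable graph defines such a distribution.

In Dempster–Shafer theory [18] these two features have so far belonged to different constructions. Dempster's rule satisfies the axioms. However, Studený found two consistent basic assignments none of whose common extensions has the corresponding conditional independence (see [1]). One says that this notion of independence is not *consistent with marginalisation*. The operator of composition of Jiroušek, Vejnarová and Daniel [12], and the associated notion of independence [11], are free of this defect. Jiroušek [9] proved a restricted associativity for the operator and used it to transfer a part of the Lauritzen–Spiegelhalter method. He described this as a partial answer to the question of whether local computations can be transferred.

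One could hope to complete the transfer by finding a better combination rule, acting on potentials of some new kind, for which Studený's phenomenon disappears. Failing that, one could hope that the operator of composition obeys all the identities of its probabilistic counterpart as long as no conflict occurs. We show that neither is possible.

* Studený's phenomenon occurs in every valuation algebra that contains the basic assignments with their usual marginalisation and allows marginals to be cancelled (Theorem 1).
* On binary variables, a closed family of focal elements (Definition 5) preserves all probabilistic identities in conflict-free evaluations exactly when it does not contain implication. A single identity serves as a test for all the others (Theorem 2).
* On arbitrary finite frames, no algorithm recognises the probabilistic identities that hold in all conflict-free evaluations (Theorem 3).

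The closest earlier result is Studený's example, which concerns one particular rule. Jiroušek and Shenoy [10] studied the composition that a given valuation algebra induces; we go in the opposite direction. Dawid and Studený [5] gave axioms for conditional products, and Malvestuto [16] studied identities between compositional expressions over semifields. Probabilistic and relational conditional independence are known to obey different rules [21]. This alone does not give Theorem 1, because probabilities and relations, taken separately, each have both desired features.

Section 2 presents the example. The three theorems are proved in Sections 3, 4 and 5. Apart from standard facts, the only result used without proof is a theorem of Herrmann [7], stated in Section 5.

### 1.1. Notation

Each variable $i$ has a finite nonempty frame $\mathbf X_i$. The letters $K,L,M,S$ denote finite sets of variables, and $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. The space $\mathbf X_\emptyset$ has one point. In indices we abbreviate $\{1,2,4\}$ to $124$.

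Projections of points and sets are written $x^{\downarrow L}$ and $A^{\downarrow L}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is

$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

We call $A$ and $B$ *consistent* if $A^{\downarrow K\cap L}=B^{\downarrow K\cap L}$. In this case they are the projections of their join.

A binary variable has the frame $\{0,1\}$. The set $\{(0,0),(0,1),(1,1)\}$, given by $x_i\le x_j$, is called *implication*.

### 1.2. Basic assignments

A *basic assignment* $m$ on $\mathbf X_K$ is a probability distribution on the nonempty subsets of $\mathbf X_K$. Sets of positive mass are its *focal elements*. It is *categorical* if it has only one focal element, and *vacuous* if that element is $\mathbf X_K$.

If a random set $A$ has distribution $m$, then the *marginal* $m^{\downarrow L}$ is the distribution of $A^{\downarrow L}$. More generally, the *image* $\varphi m$ under a map $\varphi$ is the distribution of $\varphi(A)$.

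Basic assignments $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$ are *consistent* if their marginals on $K\cap L$ coincide. A *common extension* is a basic assignment on $\mathbf X_{K\cup L}$ that has both as marginals.

### 1.3. Operator of composition

Let $\pi_1,\pi_2$ be probability distributions on $\mathbf X_K,\mathbf X_L$ that are either strictly positive or consistent. Their composition [8] is $\pi_1\triangleright\pi_2=\pi_1\pi_2/\pi_2^{\downarrow K\cap L}$, with $0/0=0$.

**Definition 1** (Operator of composition [12])**.** Let $m_1,m_2$ be basic assignments on $\mathbf X_K,\mathbf X_L$, and let $S=K\cap L$. The pair is *conflict-free* if every focal element of $m_1^{\downarrow S}$ is focal for $m_2^{\downarrow S}$. For such a pair put

$$(m_1\triangleright m_2)(A\bowtie B)=\frac{m_1(A)\,m_2(B)}{m_2^{\downarrow S}(B^{\downarrow S})}$$

whenever $A$ and $B$ are consistent focal elements of $m_1$ and $m_2$. All other sets get mass zero.

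The original definition has a further clause for pairs in conflict, which we never need. The marginal of $m_1\triangleright m_2$ on $K$ is $m_1$. For a consistent pair, $m_1\triangleright m_2$ is a common extension. Compositions without parentheses are performed from left to right.

**Definition 2** (Laws)**.** An *expression* is built by composition and marginalisation from symbols, each of which has a prescribed set of variables. A *law* is an equation between two expressions that holds for all finite frames and all strictly positive probability distributions substituted for the symbols.

A substitution of basic assignments is called an *evaluation*. It is *conflict-free* (respectively *consistent*) if every pair composed on either side of the equation is conflict-free (respectively consistent).

## 2. Exchange law

Take symbols $m_{12},m_{13},m_{14},m_{45},m_{26},m_{36},m_{56}$, whose subscripts give their variables. Define

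$$D_i=(m_{1i}\triangleright m_{14}\triangleright m_{45})\triangleright(m_{i6}\triangleright m_{56})\qquad(i=2,3),$$

$$T=D_2^{\downarrow1246}\triangleright D_3^{\downarrow1356},\qquad T'=D_2^{\downarrow1256}\triangleright D_3^{\downarrow1346}.$$

Thus $D_i$ is a network with the two paths $1\to i\to6$ and $1\to4\to5\to6$. The expressions $T$ and $T'$ glue $D_2$ to $D_3$ along the variables $1$ and $6$. They differ in which network retains variable $4$ and which retains variable $5$.

**Proposition 1** (Exchange law)**.** *The equation*

$$T^{\downarrow23456}\triangleright T'=T \tag{1}$$

*is a law.*

**Proof.** Substitute positive distributions $\pi_{ij}$. For $j=4,5$, let $g_j(x_1,x_j)$ be the conditional probability of $x_j$ given $x_1$ under $\pi_{14}\triangleright\pi_{45}$. Let $h_{i5}$ be the conditional probability of $x_6$ given $x_i,x_5$ under $\pi_{i6}\triangleright\pi_{56}$, and put $h_{i4}=\sum_{x_5}\pi_{45}(x_5\mid x_4)\,h_{i5}$.

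Then $D_i=\pi_{1i}\,g_4\,\pi_{45}(x_5\mid x_4)\,h_{i5}$, and so $D_i^{\downarrow 1ij6}=\pi_{1i}\,g_j\,h_{ij}$ for $j=4,5$. Consequently

$$T=\frac{\pi_{12}\,\pi_{13}\,g_4\,g_5}{D_3^{\downarrow16}}\;h_{24}h_{35},\qquad T'=\frac{\pi_{12}\,\pi_{13}\,g_4\,g_5}{D_3^{\downarrow16}}\;h_{25}h_{34}.$$

No $h_{ij}$ depends on $x_1$. Hence $T$ and $T'$ give the same conditional distribution of $x_1$ given the other variables, which is (1). $\square$

**Example:** Let all six variables be binary. Let each of $m_{12},m_{13},m_{14}$ give mass $\frac12$ to the implication $x_1\le x_j$ and mass $\frac12$ to the whole space. Let $m_{45},m_{26},m_{36},m_{56}$ be categorical on the implications $x_4\le x_5$, $x_2\le x_6$, $x_3\le x_6$ and $x_5\le x_6$.

For $H\subseteq J\subseteq\{2,3,4,5\}$ put

$$F_J(H)=\{x\in\mathbf X_{\{1,6\}\cup J}:\ x_j\le x_6\text{ for }j\in J,\quad x_1\le x_j\text{ for }j\in H\}.$$

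Different sets $H$ give different sets $F_J(H)$. The projection of $F_J(H)$ on $\{1,6\}$ is the whole space if $H=\emptyset$, and the implication $x_1\le x_6$ otherwise.

All one-dimensional marginals are vacuous, so the compositions inside the two parentheses of $D_i$ are consistent. Both parentheses have a vacuous marginal on $\{i,5\}$, as one sees by taking $x_1=x_4=0$ in the first and $x_6=1$ in the second. Their composition is therefore consistent too.

For $j=4,5$, the marginal $D_i^{\downarrow1ij6}$ gives mass $\frac14$ to each of the four sets $F_{ij}(H)$. In particular, $D_2$ and $D_3$ have the same marginal on $\{1,6\}$, with mass $\frac34$ on implication and mass $\frac14$ on the whole space. Definition 1 now gives Table 1.

**Table 1.** The sets $H$ for which $F_{2345}(H)$ is focal.

| Mass | $T$ | $T'$ |
|---|---|---|
| $\frac14$ | $H=\emptyset$ | $H=\emptyset$ |
| $\frac1{12}$ each | the nine sets meeting both $\{2,4\}$ and $\{3,5\}$ | the nine sets meeting both $\{2,5\}$ and $\{3,4\}$ |

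All the sets $F_{2345}(H)$ have the same projection on $\{2,\dots,6\}$, since one can take $x_1=0$. So the last composition in (1) is consistent as well, and its value is $T'$. But $F_{2345}(\{2,5\})$ is focal for $T$ and not for $T'$. Thus *the exchange law fails in a consistent evaluation.*

## 3. Combination and independence

We now allow an arbitrary combination rule. Throughout this section we fix an infinite supply of binary variables.

**Definition 3** (Valuation algebra for belief functions)**.** A *valuation algebra* is a set of objects $\phi$, each with a finite set of variables $d(\phi)$. It has a combination $\otimes$ and marginals $\phi^{\downarrow M}$ for $M\subseteq d(\phi)$, subject to the following axioms.

* **[V1]** Combination is commutative and associative, and $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
* **[V2]** $d(\phi^{\downarrow M})=M$, and $(\phi^{\downarrow M})^{\downarrow L}=\phi^{\downarrow L}$ for $L\subseteq M$.
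* **[V3]** $(\phi\otimes\psi)^{\downarrow M}=\phi\otimes\psi^{\downarrow M\cap d(\psi)}$ whenever $d(\phi)\subseteq M\subseteq d(\phi)\cup d(\psi)$.

It is an algebra *for belief functions* if it contains all basic assignments on the given variables, with their usual marginals. It *allows cancellation of marginals* if the following holds.

* **[C]** Let $m,m'$ be basic assignments on the same space. Let $\nu$ be a combination of finitely many basic assignments, each of which is a marginal of both $m$ and $m'$. If $m\otimes\nu=m'\otimes\nu$, then $m=m'$.

**Remark 1.** The algebra may contain objects of any other kind, and a combination of basic assignments need not be a basic assignment. No continuity or linearity is assumed, and no invariance under renaming.

Condition [C] follows from division. It suffices that each basic assignment $\mu$ has an inverse, possibly in a larger commutative semigroup, such that $m\otimes\mu\otimes\mu^{-1}=m$ whenever $\mu$ is a marginal of $m$. This is the property used to divide by separator marginals [13,14,19]. For Dempster's rule, the inverse is given by the reciprocal of the commonality function on its support.

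In such an algebra, a common extension $m$ of $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$ is called *conditionally independent* if

$$m\otimes m^{\downarrow K\cap L}=m_1\otimes m_2. \tag{2}$$

The next auxiliary assertion reduces the study of an arbitrary rule to that of $\triangleright$. Dubois and Prade [6] proved a uniqueness result for Dempster's rule in a related spirit. The proof below uses the familiar device of many exchangeable copies.

**Proposition 2** (Local marginalisation)**.** *Suppose that a common extension $m_1\circ m_2$ is chosen for every consistent pair $m_1$ on $\mathbf X_K$, $m_2$ on $\mathbf X_L$, in such a way that*

$$(m_1\circ m_2)^{\downarrow K'\cup L'}=m_1^{\downarrow K'}\circ m_2^{\downarrow L'} \tag{3}$$

*whenever $K\cap L\subseteq K'\subseteq K$ and $K\cap L\subseteq L'\subseteq L$. Then $m_1\circ m_2=m_1\triangleright m_2$ for every consistent pair.*

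**Proof.** Put $S=K\cap L$ and $\mu=m_1^{\downarrow S}$.

**A.** *The operation commutes with recoding.* Let $K'\cap L=S$, and let $\varphi:\mathbf X_K\to\mathbf X_{K'}$ leave the coordinates in $S$ unchanged. We claim that $(\varphi m_1)\circ m_2$ is the image of $m_1\circ m_2$ under the map that applies $\varphi$ and keeps the coordinates in $L\setminus S$.

Suppose first that $K'\cap K=S$. Let $\tilde m_1$ be the image of $m_1$ on the graph of $\varphi$ in $\mathbf X_{K\cup K'}$. By (3), both $m_1\circ m_2$ and $(\varphi m_1)\circ m_2$ are marginals of $\tilde m_1\circ m_2$. Every point of every focal element of $\tilde m_1\circ m_2$ satisfies $x^{\downarrow K'}=\varphi(x^{\downarrow K})$, and the claim follows. In the general case, pass through fresh copies of the variables in $K'\setminus S$ and use this case twice. The same reasoning applies to the second argument.

**B.** *A lower bound.* Fix consistent focal elements $A$ of $m_1$ and $B$ of $m_2$, and a point $w\in A\bowtie B$. Let $p$ be the total mass that $m_1\circ m_2$ gives to the sets $C$ satisfying

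$$C^{\downarrow K}=A,\qquad C^{\downarrow L}=B,\qquad w\in C. \tag{4}$$

We show that

$$p\ge \frac{m_1(A)\,m_2(B)}{\mu(A^{\downarrow S})}. \tag{5}$$

For each focal element $A'$ of $m_1$ and each $z\in (A')^{\downarrow S}$, choose a point $\xi(A',z)\in A'$ with projection $z$. Make the choice so that $\xi(A,w^{\downarrow S})=w^{\downarrow K}$.

Fix $n$. Draw $Z$ from $\mu$. Then draw $A_1,\dots,A_n$ independently from $m_1$ conditioned on having projection $Z$. Let $m_1^*$ be the distribution of the set

$$\{(A_1,\dots,A_n)\}\times\{1,\dots,n\}\times\mathbf X_{K\setminus S}\times Z,$$

where the first three components are encoded injectively by fresh binary variables. We call the second component the *counter*. For $i\le n$ define

$$\varphi_i\big((A_1,\dots,A_n),k,x,z\big)=\begin{cases}(x,z)&\text{if }k=i\text{ and }(x,z)\in A_i,\\ \xi(A_i,z)&\text{otherwise.}\end{cases}$$

Outside the focal elements, extend $\varphi_i$ in any way that preserves $z$. The map $\varphi_i$ sends the displayed set onto $A_i$, so $\varphi_im_1^*=m_1$. Using other fresh variables, construct $m_2^*$, $B_1,\dots,B_n$ and $\psi_1,\dots,\psi_n$ from $m_2$ in the same way.

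The assignments $m_1^*$ and $m_2^*$ are consistent. Draw a set $C^*$ from $m_1^*\circ m_2^*$. It determines $Z$ and both sequences $(A_i)$ and $(B_j)$. Let $C_{ij}$ be its image under $\varphi_i$ and $\psi_j$. This set has projections $A_i$ and $B_j$, and by part A its distribution is $m_1\circ m_2$.

Suppose that $Z=A^{\downarrow S}$. Then $C^*$ contains a point whose projection on $S$ is $w^{\downarrow S}$. Let $k,l$ be its two counters. This point is mapped to $w$ whenever $A_i=A$, $B_j=B$, $i\ne k$ and $j\ne l$. Hence the proportion of pairs $(i,j)$ for which $C_{ij}$ satisfies (4) is at least $a_nb_n-2/n$, where $a_n$ and $b_n$ are the relative frequencies of $A$ and $B$ in the two sequences. Taking expectations gives

$$p\ge\mu(A^{\downarrow S})\;\mathbb E\big[a_nb_n\mid Z=A^{\downarrow S}\big]-2/n.$$

Given $Z=A^{\downarrow S}$, the frequencies converge in probability to $m_1(A)/\mu(A^{\downarrow S})$ and $m_2(B)/\mu(A^{\downarrow S})$. This holds whatever the dependence between the two sequences. Letting $n\to\infty$ gives (5).

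**C.** The right-hand sides of (5) sum to one over all consistent pairs $(A,B)$, and the events $\{C^{\downarrow K}=A,\ C^{\downarrow L}=B\}$ are disjoint. Each of these events therefore has exactly the mass on the right of (5), and every focal element in it contains $w$. Since $w\in A\bowtie B$ was arbitrary, that focal element is $A\bowtie B$. $\square$

**Theorem 1** (No combination rule is consistent with marginalisation)**.** *In every valuation algebra for belief functions that allows cancellation of marginals, there are consistent basic assignments $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$ with no conditionally independent common extension. In particular, none of their common extensions factorises as $\phi\otimes\psi$ with $d(\phi)=K$ and $d(\psi)=L$.*

**Proof.** Suppose that every consistent pair has a common extension satisfying (2). By [C] this extension is unique, and we denote it by $m_1\circ m_2$.

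Marginalise (2) to $K'\cup L'$, with $K',L'$ as in Proposition 2. By [V1]–[V3],

$$m^{\downarrow K'\cup L'}\otimes m^{\downarrow K\cap L}=m_1^{\downarrow K'}\otimes m_2^{\downarrow L'}.$$

Thus (3) holds, and Proposition 2 shows that for all consistent pairs

$$(m_1\triangleright m_2)\otimes m_1^{\downarrow K\cap L}=m_1\otimes m_2. \tag{6}$$

We apply (6) to the Example, writing $\otimes$ as juxtaposition. Let $e_M$ be the vacuous assignment on $\mathbf X_M$. For $j=2,3,4,5$, let $u_j$ on $\mathbf X_{1j}$ give mass $\frac12$ to $x_1\le x_j$ and mass $\frac12$ to the whole space. Let $v_j$ on $\mathbf X_{j6}$ be categorical on $x_j\le x_6$. For $i\in\{2,3\}$ and $j\in\{4,5\}$, the description in the Example shows that

$$D_{ij}:=D_i^{\downarrow1ij6}=(u_i\triangleright u_j)\triangleright(v_i\triangleright v_j).$$

The three compositions are consistent, with common marginals $e_1$, $e_{ij}$ and $e_6$. Hence (6) gives

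$$(u_i\triangleright u_j)\,e_1=u_iu_j,\qquad (v_i\triangleright v_j)\,e_6=v_iv_j,\qquad D_{ij}\,e_{ij}=(u_i\triangleright u_j)(v_i\triangleright v_j).$$

It also gives $e_{ij}\,e_\emptyset=e_ie_j$. Together these yield

$$D_{ij}\,e_1e_ie_je_6=e_\emptyset\,u_iv_i\,u_jv_j. \tag{7}$$

Let $\mu=T^{\downarrow16}=(T')^{\downarrow16}$. By (6), $T\mu=D_{24}D_{35}$ and $T'\mu=D_{25}D_{34}$. Put $\nu=\mu\,e_1^2e_2e_3e_4e_5e_6^2$. From (7),

$$T\nu=e_\emptyset^2\prod_{j=2}^5u_jv_j=T'\nu .$$

Every factor of $\nu$ is a marginal of both $T$ and $T'$. So [C] gives $T=T'$, contrary to Table 1.

Finally, let $m=\phi\otimes\psi$ and $S=K\cap L$. By [V1]–[V3], the marginals of $m$ on $K$, $L$ and $S$ are $\phi\otimes\psi^{\downarrow S}$, $\phi^{\downarrow S}\otimes\psi$ and $\phi^{\downarrow S}\otimes\psi^{\downarrow S}$. A factorising common extension would therefore satisfy (2). $\square$

**Remark 2.** The contradiction derived from (6) used only six variables, [V1] and [C]. Hence $\triangleright$ is not of the form "combine and divide by the common marginal" for any commutative and associative combination. Proposition 2 and the Example also show that no way of extending consistent pairs satisfies both (3) and the exchange law, although probabilistic composition satisfies both.

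**Remark 3.** Condition [C] cannot simply be omitted. Adjoin to the basic assignments a null object for each finite set of variables, and let every combination, and every marginal of a null object, be null. Then [V1]–[V3] hold and every common extension satisfies (2).

## 4. Focal elements that preserve all laws

### 4.1. Representable families

We obtain positive results by encoding focal elements as probability distributions. A basic assignment then becomes a mixture, much as for the hyper Markov laws of Dawid and Lauritzen [4]. In this subsection the set of variables is finite, and $\|\cdot\|$ is the $\ell^1$ norm.

**Definition 4** (Representable family)**.** Let $\mathcal F$ be a family of nonempty subsets of the spaces $\mathbf X_K$, closed under projections and joins of consistent pairs. It is *representable* if for all large integers $q$ there are finite frames $\mathbf Y_i$, and a distribution $P_A$ on $\mathbf Y_K$ for each $A\in\mathcal F$ with $A\subseteq\mathbf X_K$, such that the following hold as $q\to\infty$.

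* **[R1]** $P_A^{\downarrow L}=P_{A^{\downarrow L}}$.
* **[R2]** $\|P_A\triangleright P_B-P_{A\bowtie B}\|\to0$ for consistent $A,B$.
* **[R3]** For each $K$ there are pairwise disjoint sets $W_A\subseteq\mathbf Y_K$ with $P_A(W_A)\to1$.

**Proposition 3** (Transfer)**.** *If the focal elements of the substituted basic assignments belong to one representable family, then every law holds in every conflict-free evaluation.*

**Proof.** Put $P_m=\sum_Am(A)P_A$, and write $\approx$ when the distance tends to zero. For each substituted assignment $m$, choose a positive distribution $\pi\approx P_m$. We show by induction that if a subexpression has values $m$ and $\pi$ in the two theories, then $\pi\approx P_m$. For marginalisation this follows from [R1].

For composition, let $\pi_1\approx P_{m_1}$ and $\pi_2\approx P_{m_2}$. Put $S=K\cap L$ and $\mu=m_2^{\downarrow S}$. Let $k$ be the conditional distribution of $\pi_2$ given the coordinates in $S$. For each focal element $Z$ of $\mu$ define the kernel

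$$k_Z=\sum_{B:\,B^{\downarrow S}=Z}\frac{m_2(B)}{\mu(Z)}\,P_B(\,\cdot\mid y^{\downarrow S}),$$

choosing the conditional distributions arbitrarily where $P_Z$ vanishes. Then

$$\sum_Z\mu(Z)P_Z\,k\approx\pi_2^{\downarrow S}k=\pi_2\approx P_{m_2}=\sum_Z\mu(Z)P_Z\,k_Z.$$

Restrict both sides to $y^{\downarrow S}\in W_Z$. By [R3], we obtain $P_Zk\approx P_Zk_Z$ for every focal $Z$.

If $A$ is focal for $m_1$, then $Z=A^{\downarrow S}$ is focal for $\mu$, because there is no conflict. By [R1],

$$\|P_Ak-P_Ak_Z\|=\|P_Zk-P_Zk_Z\|\to0.$$

Using [R2], we conclude that

$$\pi_1\triangleright\pi_2=\pi_1k\approx\sum_Am_1(A)P_A\,k_{A^{\downarrow S}}=\sum_{A,B}\frac{m_1(A)m_2(B)}{\mu(B^{\downarrow S})}\,(P_A\triangleright P_B)\approx P_{m_1\triangleright m_2},$$

where the last sum is over consistent pairs of focal elements. This completes the induction.

If the two sides of a law have values $m$ and $m'$, it follows that $P_m\approx P_{m'}$. By [R3], $P_m(W_A)\to m(A)$ and $P_{m'}(W_A)\to m'(A)$, so $m=m'$. $\square$

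A *box* is a product $\prod_{i\in K}A_i$ of nonempty sets $A_i\subseteq\mathbf X_i$. On binary variables, a nonempty set is *affine* if it is defined by affine equations modulo $2$. It is *negative* if it is defined by conditions of the forms

$$x_i=0,\qquad x_i=1,\qquad x_i=x_j,\qquad x_{i_1}x_{i_2}\cdots x_{i_r}=0 .$$

*Positive* sets arise from negative ones by interchanging $0$ and $1$.

**Proposition 4** (Four representable families)**.** *The family of boxes is representable. On binary variables, so are the family of affine sets, the family of negative sets, and the family of positive sets.*

**Proof.** For boxes and for affine sets, take $\mathbf Y_i=\mathbf X_i^q$ and let $P_A$ be the distribution of $q$ independent uniform points of $A$. All fibres of a projection of $A$ have the same size. This gives [R1], and [R2] with equality. For [R3], let $W_A$ consist of the samples whose set of points is exactly $A$.

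Now let $A$ be negative. Group its nonconstant coordinates into *classes* of coordinates that agree throughout $A$. A *circuit* is a minimal set of classes that cannot all take the value $1$. Each circuit has at least two classes, and $A$ is determined by its constants, classes and circuits.

A projection is again negative. It retains the remaining constants, the classes that meet the remaining variables, and the circuits formed by these classes. In the join of a consistent pair, classes sharing a variable are merged, and the circuits are those of the two sets. None of them ceases to be minimal: a circuit of one set that lies within a circuit of the other consists of shared classes, so it is a circuit of both.

Define $P_A$ as follows. Constant coordinates keep their values. The classes $c$ receive distinct names $\iota(c)\in\{1,\dots,q\}$, chosen uniformly. Each class also receives a table $g_c$, which maps the subsets of $\{1,\dots,q\}$ to $\mathbb Z/q\mathbb Z$. The tables are uniform subject to

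$$\sum_{c\in E}g_c(\iota(E))=0\qquad\text{for every circuit }E. \tag{8}$$

Every variable in the class $c$ takes the value $(\iota(c),g_c)$.

Different sets $E$ involve different table entries. An equation that involves a discarded class puts no restriction on the other classes. This gives [R1].

Each $P_A$ is uniform on its support. So, for consistent $A$ and $B$, the distribution $P_A\triangleright P_B$ is uniform on the join of the supports. Conditioned on distinct classes having distinct names, it equals $P_{A\bowtie B}$. This event has probability $1-O(1/q)$, which gives [R2].

A sample reveals the constants and the classes. For a nonempty set $E$ of classes that is not a circuit, the sum in (8) vanishes with probability $1/q$. Thus one can recover $A$ from a sample with probability tending to one, which gives [R3].

Positive sets are treated symmetrically. $\square$

### 4.2. Binary variables

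**Definition 5** (Closed family)**.** A family of nonempty sets on binary variables is *closed* if it contains $\{0\}$, $\{1\}$ and equality $\{(0,0),(1,1)\}$, and is closed under renaming of variables, projections and nonempty joins.

Marginalisation, Dempster's rule and conditioning on values do not lead out of such a family. One may also fix or identify coordinates of its members, provided the result is nonempty.

The following assertion is a known consequence of Post's classification [17]; see [2,3]. We include a direct proof.

**Proposition 5** (Families without implication)**.** *If a closed family $\mathcal F$ does not contain implication, then its members are all affine, all negative, or all positive.*

**Proof.** Suppose that some member is not affine, and take such a set $A\subseteq\{0,1\}^r$ with the least $r$. No nontrivial affine equation holds on $A$. Otherwise $A$ would be the graph of an affine function over an affine projection. Hence each projection on $r-1$ coordinates, being affine, is the whole cube.

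For each $i$, the sections $x_i=0$ and $x_i=1$ are therefore affine sets that cover $\{0,1\}^{r-1}$. They are not complementary hyperplanes, since $A$ is not affine. So one of them is the whole cube. As this holds for each $i$, the set $A$ misses exactly one point.

Fix all but two coordinates as in the missing point. We obtain a three-point member of $\mathcal F$, which must be $\mathrm{NAND}=\{00,01,10\}$ or $\mathrm{OR}=\{01,10,11\}$. By symmetry, assume it is NAND. Then $\mathcal F$ contains neither OR nor the inequality $\{01,10\}$. Indeed, joining either of them on $(x,y)$ with NAND on $(y,z)$ and eliminating $y$ gives $z\le x$.

We show that an arbitrary $A\in\mathcal F$ is negative. Call $w\in\mathbf X_L\setminus A^{\downarrow L}$ a *minimal forbidden pattern* if all its proper projections belong to the corresponding projections of $A$. It suffices to exclude each such $w$ by a condition that holds on $A$ and has one of the permitted forms. This is immediate if $|L|=1$ or if $w$ consists of ones.

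Otherwise, let $w_i=0$. Changing any single coordinate of $w$ gives a point of $A^{\downarrow L}$. For $j\in L\setminus\{i\}$, fix the coordinates of $A^{\downarrow L}$ other than $i,j$ as in $w$. If $w_j=0$, the result is OR or inequality, which is impossible. So $w_j=1$, and the result is implication or equality, hence equality. If $|L|=2$, the condition $x_i=x_j$ excludes $w$.

If $|L|\ge3$, leave three coordinates $i,j,k$ unfixed. The resulting set $B$ contains $111$, $001$ and $010$, and none of $011$, $101$ and $110$. There are three cases.

* If $100\notin B$, the projection on the first two coordinates is an implication.
* If $100\in B$ and $000\notin B$, the section $x_k=0$ is the inequality.
* If $100,000\in B$, identifying the last two coordinates gives an implication.

All three are impossible. $\square$

**Theorem 2** (Implication is the only obstruction)**.** *For a closed family $\mathcal F$ on binary variables, consider evaluations by basic assignments whose focal elements lie in $\mathcal F$. The following are equivalent.*

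1. *Every law holds in every conflict-free evaluation.*
2. *The exchange law holds in every consistent evaluation.*
3. *$\mathcal F$ does not contain implication.*

**Proof.** Statement 1 implies 2 by Proposition 1. The assignments substituted in the Example have only implications and whole spaces as focal elements, and every closed family contains the whole spaces. So 2 implies 3. Finally, 3 implies 1 by Propositions 5, 4 and 3. $\square$

## 5. Recognising the laws that transfer

Theorem 2 restricts the focal elements and keeps all laws. One might instead keep all basic assignments and try to list the laws that remain valid.

An *embedded multivalued dependency* is a pair $[K,L]$ of sets of variables. A set $R\subseteq\mathbf X_U$, where $K\cup L\subseteq U$, *satisfies* it if $R^{\downarrow K\cup L}=R^{\downarrow K}\bowtie R^{\downarrow L}$. Herrmann [7] proved that the following problem is undecidable: given a finite set $\Sigma$ of such dependencies and a further dependency $[K,L]$, does every finite $R$ satisfying $\Sigma$ also satisfy $[K,L]$? The negative instances can be enumerated, so the positive ones cannot.

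**Theorem 3** (Undecidability of transfer)**.** *No algorithm decides whether a given law holds in all conflict-free evaluations on arbitrary finite frames. The set of equations that hold in all such evaluations is not recursively enumerable. Both statements remain true with "consistent" in place of "conflict-free".*

**Proof.** Take an instance $\Sigma,[K,L]$ on a set $U$ of variables disjoint from $\{1,\dots,6\}$, and put $M=K\cap L$. For each of the seven symbols $m_{ij}$ of Section 2, take a new symbol $n_{ij}$ on $U\cup\{i,j\}$. Let $[K_1,L_1],\dots,[K_r,L_r]$ list the members of $\Sigma$ together with

$$[K\cup\{i\},\,K\cup L],\qquad[K\cup L\cup\{i\},\,L\cup\{j\}],\qquad[\{i\},\,M]. \tag{9}$$

In (1), replace every occurrence of $m_{ij}$ by

$$\Big(n_{ij}\triangleright\big(n_{ij}^{\downarrow K_1}\triangleright n_{ij}^{\downarrow L_1}\big)\triangleright\cdots\triangleright\big(n_{ij}^{\downarrow K_r}\triangleright n_{ij}^{\downarrow L_r}\big)\Big)^{\downarrow ij}. \tag{10}$$

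By Proposition 1, the resulting equation is a law. The value of (10) is simply $n_{ij}^{\downarrow ij}$. However, its evaluation is conflict-free only if every focal element of $n_{ij}$ satisfies all the dependencies $[K_s,L_s]$.

We prove that the new law holds in all conflict-free evaluations if the instance is positive, and fails in a consistent evaluation if it is negative. This gives all the assertions.

**A.** *The instance is positive.* Consider a conflict-free evaluation and a focal element $R$ of $n_{ij}$. It satisfies $\Sigma$, hence also $[K,L]$, and it satisfies (9).

Let $\alpha\in R^{\downarrow i}$ and $\beta\in R^{\downarrow j}$. Choose $y\in R$ with $y_j=\beta$. The third dependency in (9) gives $x\in R$ with $x_i=\alpha$ and $x^{\downarrow M}=y^{\downarrow M}$. By $[K,L]$, some $z\in R^{\downarrow K\cup L}$ agrees with $x$ on $K$ and with $y$ on $L$. The first dependency in (9) shows that $(z,\alpha)$ belongs to the corresponding projection of $R$. The second then shows the same for $(z,\alpha,\beta)$.

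Thus $R^{\downarrow ij}$ is a box. All focal elements of the seven assignments (10) are boxes, so (1) holds by Propositions 3 and 4.

**B.** *The instance is negative.* Take a finite $R\subseteq\mathbf X_U$ satisfying $\Sigma$, and a point $z\in(R^{\downarrow K}\bowtie R^{\downarrow L})\setminus R^{\downarrow K\cup L}$. Let the variables $1,\dots,6$ be binary, and define

$$R_0=\{(x,x_i,x_j)\in R\times\{0,1\}^2:\ x_j=1\ \text{ or }\ x^{\downarrow L}=z^{\downarrow L}\},$$

$$R_1=\{(x,x_i,x_j)\in R_0:\ x_i=0\ \text{ or }\ x^{\downarrow M}\ne z^{\downarrow M}\ \text{ or }\ x^{\downarrow K}=z^{\downarrow K}\}.$$

The projection $R_0^{\downarrow ij}$ is the whole space. In $R_1$, the values $x_i=1$, $x_j=0$ would force $x^{\downarrow K\cup L}=z$, which is impossible. The other three pairs of values occur. So $R_1^{\downarrow ij}$ is the implication $x_i\le x_j$.

The values $x_i=0$ and $x_j=1$ are always allowed. Hence both sets project onto $R$ and satisfy $\Sigma$. The condition on $x_i$ involves only $x^{\downarrow K}$, and the condition on $x_j$ involves only $x^{\downarrow L}$. This gives the first two dependencies in (9). The third holds because every point of $R^{\downarrow M}$ occurs with both values of $x_i$. For the point $z^{\downarrow M}$, use an $x\in R$ with $x^{\downarrow K}=z^{\downarrow K}$.

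Moreover, $R_0^{\downarrow L_s}=R_1^{\downarrow L_s}$ for every $s$. So if $n_{ij}$ has no focal elements other than $R_0$ and $R_1$, then $n_{ij}^{\downarrow L_s}$ is categorical and

$$n_{ij}^{\downarrow K_s}\triangleright n_{ij}^{\downarrow L_s}=n_{ij}^{\downarrow K_s\cup L_s}.$$

Every composition in (10) is then consistent.

Give mass $\frac12$ to each of $R_0$ and $R_1$ for $ij=12,13,14$, and mass $1$ to $R_1$ for the other four symbols. The values of (10) are now the assignments of the Example. The whole evaluation is consistent, and the law fails. $\square$

## 6. Conclusions

Studený's example does not depend on the choice of Dempster's rule. If basic assignments keep their usual marginalisation, the same phenomenon occurs under every combination rule that satisfies the axioms of local computation and allows marginals to be cancelled. A theory of graphical models for all belief functions must therefore give up either this algebra or consistency with marginalisation.

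The procedure of [9] is not affected, because the identities it uses were proved directly for basic assignments. Our results show that such direct proofs are necessary. A probabilistic identity can fail without any conflict, and no effective system of axioms generates exactly the equations that are valid in conflict-free evaluations.

For closed families on binary variables, the failure occurs exactly when a rule "if $a$ then $b$" is available as a focal element. We do not know the corresponding classification for larger frames, where Proposition 3 gives a sufficient condition for all laws to transfer.

## References

[1] B. Ben Yaghlane, Ph. Smets, K. Mellouli, Belief function independence: II. The conditional case, Int. J. Approx. Reason. 31 (2002) 31–75.

[2] N. Creignou, M. Hermann, Complexity of generalized satisfiability counting problems, Inform. Comput. 125 (1996) 1–12.

[3] N. Creignou, P. Kolaitis, B. Zanuttini, Structure identification of Boolean relations and plain bases for co-clones, J. Comput. Syst. Sci. 74 (2008) 1103–1115.

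[4] A.P. Dawid, S.L. Lauritzen, Hyper Markov laws in the statistical analysis of decomposable graphical models, Ann. Stat. 21 (1993) 1272–1317.

[5] A.P. Dawid, M. Studený, Conditional products: an alternative approach to conditional independence, in: Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics, PMLR R2, 1999, pp. 27–35.

[6] D. Dubois, H. Prade, On the unicity of Dempster rule of combination, Int. J. Intell. Syst. 1 (1986) 133–142.

[7] C. Herrmann, On the undecidability of implications between embedded multivalued database dependencies, Inform. Comput. 122 (1995) 221–235; Corrigendum, Inform. Comput. 204 (2006) 1847–1851.

[8] R. Jiroušek, Composition of probability measures on finite spaces, in: Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence, 1997, pp. 274–281.

[9] R. Jiroušek, Local computations in Dempster–Shafer theory of evidence, Int. J. Approx. Reason. 53 (2012) 1155–1167.

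[10] R. Jiroušek, P.P. Shenoy, Compositional models in valuation-based systems, Int. J. Approx. Reason. 55 (2014) 277–293.

[11] R. Jiroušek, J. Vejnarová, Compositional models and conditional independence in evidence theory, Int. J. Approx. Reason. 52 (2011) 316–334.

[12] R. Jiroušek, J. Vejnarová, M. Daniel, Compositional models of belief functions, in: Proceedings of the Fifth International Symposium on Imprecise Probability: Theories and Applications, 2007, pp. 243–252.

[13] J. Kohlas, Information Algebras: Generic Structures for Inference, Springer, 2003.

[14] S.L. Lauritzen, F.V. Jensen, Local computation with valuations from a commutative semigroup, Ann. Math. Artif. Intell. 21 (1997) 51–69.

[15] S.L. Lauritzen, D.J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, J. Roy. Stat. Soc. Ser. B 50 (1988) 157–224.

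[16] F.M. Malvestuto, Equivalence of compositional expressions and independence relations in compositional models, Kybernetika 50 (2014) 322–362.

[17] E.L. Post, The Two-Valued Iterative Systems of Mathematical Logic, Princeton University Press, 1941.

[18] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, 1976.

[19] P.P. Shenoy, Conditional independence in valuation-based systems, Int. J. Approx. Reason. 10 (1994) 203–234.

[20] P.P. Shenoy, G. Shafer, Axioms for probability and belief-function propagation, in: Uncertainty in Artificial Intelligence, vol. 4, North-Holland, 1990, pp. 169–198.

[21] M. Studený, Formal properties of conditional independence in different calculi of AI, in: Proceedings of ECSQARU'93, Springer, 1993.
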